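# EXACT SAMPLING OF FEYNMAN–KAC LAWS WITH LONG MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andrieu, Chopin, Doucet and Rubenthaler used dominating potentials to sample exactly from a Feynman–Kac path law, at a cost polynomial in the horizon $T$ for a contracting filter. We study the optimal cost when the potentials may depend on the whole past. Suppose that each potential is dominated, within a factor $e^{v_r}$, by a function of the last $r$ innovations, and let $V_T=v_0+\dots+v_T$. We prove that the optimal expected cost lies between $Te^{V_T/2}$ and $CTe^{CV_T}$, with $C$ absolute. It is therefore linear if and only if $\sum v_r<\infty$, and polynomial if and only if $V_T=O(\log T)$. For a range of sequences that includes $v_r\sim c/(r\log r)$, its order is exactly $Te^{V_T}$. The state spaces are arbitrary, and no transition density or normalising constant is needed.

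*Key words and phrases.* Exact simulation, Feynman–Kac laws, Long memory, Branching processes, Randomness recycler.

## 1. Introduction

Let $U_1,\dots,U_T$ be independent random variables, called innovations, with laws $\nu_1,\dots,\nu_T$ on measurable spaces $E_1,\dots,E_T$. Let $G_k:E_1\times\dots\times E_k\to(0,1]$ be measurable potentials. The law to be sampled is

$$\pi(du_1,\dots,du_T)=\frac1Z\prod_{k=1}^T G_k(u_1,\dots,u_k)\,\nu_k(du_k).\tag{1.1}$$

A Markov chain simulated by $X_k=m_k(X_{k-1},U_k)$ and weighted by functions $g_k(X_k)$ is of this form, with $G_k=g_k(X_k)$. A draw from $\pi$ then gives a draw of the weighted path. Plain rejection takes $1/Z$ trials on average, which is typically exponential in $T$.

In [ACDR16], dominating potentials are used to control a branching particle system, and coupling from the past then gives exact samples. The expected cost is proved to be polynomial for a contracting linear Gaussian filter in $\mathbb R^3$ (Propositions 5.1 and 5.3 there). The degree obtained exceeds 5, and the construction uses a grid whose size is exponential in the dimension. Lee, Doucet and Łatuszyński [LDL14] reach $O(T^2)$ under regularity assumptions, using regeneration and Bernoulli factories. See [WL16, Cha26] for other exact methods for state space models.

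Linear cost is known for finite spin systems with bounded range and spatial mixing [FGY22, AJ22]. Chains with long memory can be simulated exactly when their normalised conditional probabilities are given [CFF02]. For (1.1), those probabilities involve unknown integrals over the whole future.

We ask how the cost depends on the quality of the dominating potentials. Suppose that $G_k$ is dominated, within a factor $e^{v_r}$, by a function of the last $r$ innovations, and put $V_T=\sum_{r\le T}v_r$. Our main result, Theorem 4.5, shows that the optimal expected number $\mathcal C(T)$ of draws and evaluations satisfies

$$Te^{V_T/2}\le \mathcal C(T)\le CTe^{CV_T}$$

for every nonincreasing sequence $(v_r)$. Thus geometric contraction can be weakened to summability, the cost is then linear, and summability cannot be weakened further. If $rv_r$ tends to $0$ or to $\infty$, the coefficient of $V_T$ in the exponent is asymptotically $1$. If $v_r=c/(r\log r)$ for large $r$, the optimal order is exactly $T(\log T)^c$, and approximate sampling is no cheaper.

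Our hypothesis is uniform in the innovations. It covers contracting filters with arbitrary bounded state noise and log-Lipschitz likelihood, in any dimension. It does not cover the Gaussian state noise or the self-avoiding walk of [ACDR16].

Several ingredients are borrowed. The regeneration points of Section 2 follow [Ber87, CFF02]. Exchanging parts of two independent configurations is a device of [vdB93]. Discarding only the inspected part of a rejected sample is the randomness recycler of [FH00]. The dominated branching process comes from [ACDR16], and its calibration is in the spirit of [RS00]. The main new tool is an exact splice of two overlapping samples. Its probability of success is governed by the memory at the scale of the overlap, so each scale is paid for only once.

Section 2 introduces the splice, and Section 3 builds a Markov chain from it. Section 4 adds a branching step and proves the main theorem. Examples are in Section 5, and two auxiliary proofs are in Section 6. The letter $C$ denotes absolute constants.

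## 2. Admissible words

### 2.1. Dominating potentials

A *profile* is a nonincreasing sequence $(v_r)_{r\ge0}$ in $[0,\infty)$. We write $V_n=v_0+\dots+v_n$.

**Hypothesis 1.** For each $k$ and $r\ge0$ there is a measurable function $G_k^{[r]}$, depending only on the last $r$ of $u_1,\dots,u_k$, such that
$$G_k^{[0]}=1,\qquad G_k^{[r]}=G_k\ \text{ for } r\ge k,\qquad G_k^{[r+1]}\le G_k^{[r]}\le e^{v_r}G_k .$$

The first condition is a normalisation. One possible choice of $G_k^{[r]}$ is the supremum of $G_k$ over the earlier innovations.

A sampler knows $T$ and the profile. It may create a value for coordinate $k$ and may evaluate any $G_k^{[r]}$ at created values. Each of these operations costs one, and the output must consist of created values. Our algorithms create values only by drawing from $\nu_k$. Our lower bounds allow any way of creating them.

Let $\mathcal C(T)$ be the infimum, over samplers that are exact for all models satisfying Hypothesis 1, of the worst expected cost over these models.

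We pad every model with trivial sites $k\le0$ and $k>T$. At these sites $E_k$ is a point and all the functions equal $1$. Thus $\mathcal C$ is nondecreasing. Also, $\mathcal C(T)$ is unchanged if $v_r$ is replaced by $0$ for $r>T$.

### 2.2. Words and cuts

A *letter* at site $k$ is a pair $(u_k,s_k)$, whose reference law is $\nu_k\otimes\mathrm{Unif}[0,1]$. Distinct sites are independent under the reference law. A word on an integer interval $(a,b]$ is *admissible* if
$$s_k\le G_k^{[k-a]}\qquad(a<k\le b).$$
We allow $a=-\infty$, with $G_k^{[\infty]}=G_k$. The restriction of an admissible word to a subinterval is admissible.

Let $Z(a,b)$ be the reference probability of admissibility, and $P_{a,b}$ the conditional law. Under $P_{a,b}$ the innovations have density proportional to $\prod_kG_k^{[k-a]}$. The variables
$$\xi_k=s_k/G_k^{[k-a]}$$
are independent, uniform, and independent of the innovations.

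The innovations under $P_{0,T}$ have law $\pi$. The model on $(a,b]$ satisfies Hypothesis 1 with the functions $G_k^{[r\wedge(k-a)]}$, so samplers can be applied to it recursively.

Say that site $k$ is *settled at lag* $r\ge1$ if $s_k\le e^{-v_r}G_k^{[r]}$. A position $\sigma\in[a,b]$ is a *cut* if every $k\in(\sigma,b]$ is settled at some lag $r\le k-\sigma$. It is a *sure cut* if
$$\xi_k\le e^{-v_{k-\sigma}}\qquad(\sigma<k\le b).$$

**Lemma 2.1.**

1. Whether $\sigma$ is a cut depends only on the letters after $\sigma$. If it is a cut, the word is admissible if and only if its restriction to $(a,\sigma]$ is admissible.
2. Every sure cut is a cut.
3. Under $P_{a,b}$, the depths $i=b-\sigma$ of the sure cuts form a renewal process started at $0$, restricted to $[0,b-a]$. It is independent of the innovations and contains $i$ with probability $e^{V_0-V_i}$.

*Proof.* Being settled at lag $r$ depends only on the last $r$ letters. It implies $s_k\le G_k$ whatever the earlier letters are, which gives (1). The inequality $G_k^{[k-a]}\le G_k^{[k-\sigma]}$ gives (2).

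Suppose that $\sigma$ is a sure cut and $\sigma'<\sigma$. Since $v$ is nonincreasing, the conditions for $\sigma'$ hold automatically at all $k>\sigma$. This is the renewal property. The probability at depth $i$ is $\prod_{r=1}^ie^{-v_r}$. ∎

### 2.3. Splicing two words

Let $a\le c<t\le b$, and put $w=t-c$ and $m=b-c$. Take admissible words $X$ on $(a,t]$ and $Y$ on $(c,b]$. If they have a common cut in $[c,t]$, let $\sigma$ be the largest one and exchange their tails:
$$X'=X_{\le\sigma}Y_{>\sigma}\ \text{ on }(a,b],\qquad Y'=Y_{\le\sigma}X_{>\sigma}\ \text{ on }(c,t].$$
The splice *succeeds* if $\sigma$ exists and $X',Y'$ have a common **sure** cut in $[c,t]$. In this test the $\xi_k$ are computed from the new words. Set
$$\Gamma(m,w)=\frac1w\sum_{i=0}^{w-1}e^{2(V_m-V_i)} ,$$
which is nonincreasing in $w\in[1,m]$.

**Lemma 2.2.** Let $(X,Y)\sim P_{a,t}\otimes P_{c,b}$ and $P'=P_{a,b}\otimes P_{c,t}$. There is $\kappa\ge1/\Gamma(m,w)$ with the following properties.

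1. For every measurable $A$, we have $\mathbb P(\sigma\text{ exists},\,(X',Y')\in A)\le\kappa^{-1}P'(A)$.
2. The splice succeeds with probability at least $\kappa^2$.
3. Given success, the innovations of $X'$ and its variables $(\xi_k)_{k\le c}$ have the same joint law as under $P_{a,b}$.

*Proof.* Let $S$ and $S'$ be the sets of admissible pairs with a common cut in $[c,t]$, on the old and the new intervals respectively. By Lemma 2.1(1), the exchange preserves admissibility and the largest common cut. It is therefore a bijection $S\to S'$. For each value of $\sigma$ it permutes coordinates with equal reference laws, so it preserves the reference measure. Hence
$$\mathbb P(\sigma\text{ exists},\,(X',Y')\in A)=\rho\,P'(A\cap S'),\qquad \rho=\frac{Z(a,b)Z(c,t)}{Z(a,t)Z(c,b)}.\tag{2.1}$$

The existence of a common sure cut in $[c,t]$ depends only on uniform variables $\xi_k$ with $k>c$. It has the same probability, say $\kappa$, under both product laws. Thus $\mathbb P(S)$ and $P'(S')$ lie in $[\kappa,1]$, and $\kappa\le\rho\le1/\kappa$. The probability of success is $\rho\kappa$. All three properties now follow from (2.1).

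To bound $\kappa$, give the shorter word extra independent uniforms on $(t,b]$ and impose the sure cut conditions on them too. The square of the larger of two independent uniforms is uniform. The common sure cuts then form the renewal process of Lemma 2.1 for the profile $2v$.

The mean number of its points at depths in $(m-w,m]$ is at least $we^{2(V_0-V_m)}$. By conditioning on the first such point, this mean is at most $\kappa\sum_{i<w}e^{2(V_0-V_i)}$. ∎

## 3. A Markov chain on admissible words

Call $m$ *$\varepsilon$-regular* if $\Gamma(m,w)\le1+\varepsilon$ for some integer $1\le w\le\varepsilon m$. Fix such $m,w$ with $\varepsilon\le1/100$, and a model of length $n\ge m$. Set $v_r=0$ for $r>n$, and write $P_t=P_{-\infty,t}$.

A state consists of a position $t\in\mathbb Z$ and an admissible word $X$ on $(-\infty,t]$. Letters at trivial sites are generated only when needed. With $c=t-w$ and $b=c+m$, one transition is as follows.

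1. **Proposal.** Draw $Y\sim P_{c,b}$ independently, and splice $X$ with $Y$.
2. **Success.** Redraw the $\xi_k$ of $X'$ for $k\in(c,b]$, and set $s_k=\xi_kG_k$ at these sites. Move to $(b,X')$.
3. **Failure.** If there was no common cut, put $J=0$. Otherwise, let test $j$ be the sure cut test with the $\xi_k$ of $X'$ replaced by $s_k/G_k^{[k-c+jm]}$. Let $J$ be the first $j\ge0$ at which this test fails. In both cases, let $t'$ be the largest cut of $X$ with $t'\le c-Jm$, and move to $(t',X_{\le t'})$.

The tests become harder as $j$ increases, and they coincide with the true test for large $j$. Thus $J$ is finite. The cut $t'$ exists almost surely under $P_t$, because the renewal probabilities in Lemma 2.1 have the positive limit $e^{V_0-V_n}$.

**Theorem 3.1.** If $X\sim P_t$, then, conditionally on the new position being $t'$, the new word has law $P_{t'}$.

*Proof.* After a success, this is Lemma 2.2(3).

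Test $j$ depends only on $Y$ and the letters of $X$ after $c-jm$, and its failure implies failure of the true test. The event that the step fails and ends at $t'$ is therefore determined by $Y$ and the letters of $X$ after $t'$. On this event $t'$ is a cut. By Lemma 2.1(1), the remaining letters have their reference law conditioned only on their own admissibility. ∎

Start at $t=0$, where $P_0$ is the reference law, and stop as soon as $t\ge n$. By induction, the word has law $P_t$ given the whole history of positions. Its innovations on $(0,n]$ at the stopping time are thus an exact sample.

**Proposition 3.2.** If $m$ is $\varepsilon$-regular, $\varepsilon\le1/100$, $n\ge m$ and $\theta=V_n-V_m\le1/4$, then
$$\frac{\mathcal C(n)}n\le\Big(1+\frac mn\Big)e^{\theta+C(\theta^2+\varepsilon)}\Big(\frac{\mathcal C(m)}m+C(1+V_m)\Big).$$

*Proof.* Consider one step from $X\sim P_t$, and put $J=0$ on success. By Lemma 2.2, the probability of failure is at most $2\varepsilon$. In particular $\mathbb P(J>0)\le2\varepsilon$.

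Let $j\ge1$. The event $J>j$ means that test $j$ passes and the true test fails. Test $j$ multiplies $\xi_k$ by a factor between $e^{-v_{k-c+jm}}$ and $1$, and passing is a decreasing event in the $\xi_k$. For uniform $\xi$, the laws of $\xi$ and $e^{-v}\xi$ are at total variation distance at most $v$. Lemma 2.2(1) therefore gives
$$\mathbb P(J>j)\le(1+\varepsilon)\sum_{i=1}^mv_{jm+i}.$$
Summing over $j$,
$$\mathbb EJ\le2\varepsilon+(1+\varepsilon)\theta.\tag{3.1}$$

For the word $X$, let $R_k=\min\{r\ge1:\xi_k\le e^{-v_r}\}$. Site $k$ is settled at lag $R_k$, and $\mathbb P(R_k>r)\le v_r$ for $r\ge1$. Put
$$D=\max\Big(Jm,\ \max_{1\le l\le w}(R_{c+l}-l)\Big).$$
By regularity,
$$\sum_{l=1}^w\mathbb E(R_{c+l}-l)_+\le\sum_{i<w}(V_n-V_i)\le w(\theta+\varepsilon)\le\varepsilon m .$$
Hence $\mathbb ED\le m(\mathbb EJ+\varepsilon)$.

The variable $D$ is a function of $Y$, the innovations of $X$, and $(\xi_k)_{k>c}$. It is therefore independent of $(\xi_k)_{k\le c}$. Let $H$ be the least $i\ge D$ such that $c-i$ is a sure cut of $X_{\le c}$. Then $c-H$ is a cut of $X$, so $t'\ge c-H$ on failure.

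By the renewal theorem, the gaps between sure cuts have mean $e^{V_n-V_0}$. Wald's identity gives
$$\mathbb E(H\mid D)=\sum_{i<D}e^{V_n-V_i}\le e^\theta\Big(D+\sum_{i<m}(e^{V_m-V_i}-1)\Big)\le e^\theta(D+\varepsilon m),$$
where we used $\Gamma(m,m)\le1+\varepsilon$. Together with (3.1), this yields
$$\mathbb EH\le me^\theta\big((1+\varepsilon)\theta+4\varepsilon\big)\le m(\theta+2\theta^2+6\varepsilon).$$
The mean increment of the position is thus at least
$$(1-2\varepsilon)m-w-\mathbb EH\ \ge\ m(1-\theta-2\theta^2-9\varepsilon)\ >\ m/2 .$$
The position never exceeds $n+m$. By optional stopping, the mean number of steps is at most
$$\frac{n+m}{m(1-\theta-2\theta^2-9\varepsilon)} .$$

It remains to bound the cost of a step. The innovations of $Y$ cost $\mathcal C(m)$, up to an arbitrarily small error. The variables $s_k$ and the tests cost at most $Cm(1+J)$.

To locate cuts, we search for the first lag at which each site is settled. This is needed at the sites of $Y$ and, for $X$, only within $(c-H,t]$. The search at $k$ costs at most $R_k$, defined for $Y$ in the same way, and $\mathbb ER_k\le1+V_n$. Given $D$, the variable $H$ is a stopping time for $\xi_c,\xi_{c-1},\dots$. By Wald's identity, the searches cost at most $(m+w+\mathbb EH)(1+V_n)$ on average.

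A step therefore costs at most $\mathcal C(m)+Cm(1+V_m)$ on average, given the history of positions. Multiplying by the mean number of steps finishes the proof. ∎

## 4. Algorithms and their complexity

Proposition 3.2 crosses any range of scales over which $V$ increases little. For the other ranges we use a branching process.

### 4.1. A branching sampler

**Lemma 4.1.** Let $\zeta_1,\dots,\zeta_M$ be independent. For $0\le i\le j\le M$, let $A(i,j)$ be an event determined by $\zeta_{i+1},\dots,\zeta_j$, with probability $z(i,j)$ and with $A(i,i)$ certain. Assume that $A(i,j)\subset A(i',j')$ whenever $i\le i'\le j'\le j$. Assume also that, for known $F\ge1$ and $p\in(0,1]$,
$$z(0,i)\,z(i,j)\le F\,z(0,j),\qquad z(0,j)\ge p\,z(0,j-1).$$
Then $(\zeta_1,\dots,\zeta_M)$ can be sampled exactly given $A(0,M)$, using on average at most $CF(M/p)^7$ draws and tests of these events.

The proof is in Section 6.1. Apply the lemma to letters, with $A(i,j)$ the event of admissibility on $(i,j]$. Lemma 2.1 gives $Z(0,j)\ge e^{V_0-V_{j-i}}Z(0,i)Z(i,j)$, and we have $G_k\ge e^{-v_0}$. This proves the following bound.

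**Corollary 4.2.** $\mathcal C(T)\le C(Te^{v_0})^7e^{V_T}$.

### 4.2. Branching on blocks

Applied to blocks, the same lemma pays only for the memory beyond the block length.

**Proposition 4.3.** If $m$ is a $1/100$-regular multiple of $4$ and $n\ge m$, then
$$\mathcal C(n)\le\Big(\frac{2n}{m}\,e^{V_n-V_m}\Big)^{C}\big(\mathcal C(m)+m(1+V_m)\big).$$

*Proof.* Set $v_r=0$ for $r>n$. Put $w=m/4$ and $M=\lceil n/w\rceil$. Since $\Gamma(m,w)\le1.01$,
$$e^{2(V_m-V_w)}\le1.01,\qquad wv_w\le\frac2w\sum_{i<w}(V_w-V_i)\le0.01.\tag{4.1}$$

In this proof, words and cuts refer to the truncated model with potentials $G_k^{[w]}$. Its dominating potentials are $G_k^{[r\wedge w]}$, and its profile is $v_r1_{r<w}$. Define
$$I_l=((3l-4)w,\,3lw],\qquad W_l=I_l\cap I_{l+1},\qquad N_l=((3l-1)w,\,(3l+1)w].$$
In an admissible word, sites $k\ge\sigma+w$ never prevent $\sigma$ from being a cut or a sure cut. The splice test in $W_l$ therefore involves only the $\xi_k$ with $k\in N_l$. It depends only on letters in $((3l-2)w,(3l+1)w]$, an interval that meets no other overlap.

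Let $\zeta_l$ consist of a word $Y_l$ with the admissible law on $I_l$, together with independent uniforms $s'_k$ for $k\in I_l\setminus W_l$. For $i<j$, let $A(i,j)$ be the event that both of the following hold:

- the splices of $Y_l$ with $Y_{l+1}$ succeed for $i<l<j$;
- in the resulting long word,
$$s'_k\le G_k^{[(k-3iw)\vee w]}\big/G_k^{[w]}\qquad\text{for }3iw<k\le(3j-1)w.\tag{4.2}$$

Condition (4.2) uses only innovations in $(3iw,(3j-1)w]$, and further splices do not change them. Increasing $i$ weakens the condition. The events thus have the inclusion property required in Lemma 4.1.

*The conditional law.* Iterate the bijection in the proof of Lemma 2.2. It sends blocks having common cuts in all the overlaps to one long word and one leftover word for each overlap. It preserves the reference measure. Its image consists of the admissible families with a common cut in every overlap.

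The sets $N_l$ are disjoint. For independent long and leftover words with their admissible laws, the tests therefore pass with a probability that does not depend on the innovations. Given success, the innovations of the long word have the law of the truncated model. For $(i,j)=(0,M)$, condition (4.2) multiplies their density by $\prod_kG_k/G_k^{[w]}$. Given $A(0,M)$, they have the required law.

*The constants $F$ and $p$.* Fix $0<i<j$ and condition on the independent events $A(0,i)$ and $A(i,j)$. The two long words have the product of their admissible laws, tilted by the conditional probability of their tests and of (4.2).

This tilt depends neither on the letters in $W_i$ nor on the $s_k$ with $k\in N_i$. It is thus preserved by the exchange in $W_i$, and it leaves the probability $\kappa$ of a common sure cut unchanged on both sides of the bijection. The proof of Lemma 2.2(2) applies, and the splice in $W_i$ succeeds with probability at least $\kappa^2\ge1.01^{-2}$.

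Given the blocks, the $s'_k$ are independent and uniform below their old thresholds. For $k\in W_i$ there was no old constraint, and the new threshold is at least $e^{-v_w}$. For $k>3iw$, the ratio of the new threshold to the old one is at least $e^{-v_{(k-3iw)\vee w}}$. The other thresholds are unchanged. By (4.1),
$$\frac{z(0,j)}{z(0,i)z(i,j)}\ge\kappa^2e^{-2wv_w-(V_n-V_w)}\ge\frac12e^{-(V_n-V_m)} .$$
Also $z(j-1,j)\ge e^{-2wv_w}\ge1/2$. We may take $F=2e^{V_n-V_m}$ and $p=1/(2F)$.

Drawing a block and finding the first settling lags within it costs at most $\mathcal C(m)+Cm(1+V_m)$ on average. A test of $A(i,j)$ then costs at most $CMm$. Lemma 4.1 gives the result. ∎

### 4.3. Lower bounds

**Proposition 4.4.** For every profile, $\mathcal C(T)\ge\sum_{n=0}^{T-1}e^{V_n}$. Moreover, a sampler whose total variation error is at most $1/4$ on every model has expected cost at least $\frac18Te^{V_{\lfloor T/2\rfloor}}$ on some model.

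*Proof.* Let each $\nu_k$ be uniform on $\mathbb R/\mathbb Z$. Given sets $B_k\subset\mathbb R/\mathbb Z$, put
$$d_l=\min\{l-k:\ 1\le k\le l,\ u_k\in B_k\},$$
with $\min\emptyset=\infty$ and $v_\infty=0$. Define
$$G_l=e^{v_{d_l}-v_0},\qquad G_l^{[r]}=e^{v_{r\wedge d_l}-v_0}\quad(r<l).$$
These functions satisfy Hypothesis 1. The *null model* is the one in which all the $B_k$ are empty. Let $N_k$ be the number of values created for coordinate $k$ in a run on the null model.

With the same random input, a run on any of these models agrees with the null run until a value in some $B_k$ is created for coordinate $k$. For $k$ in a set $K$, let the $B_k$ be independent, uniformly placed arcs of length $p$, and let the other $B_k$ be empty. Averaging over the arcs gives
$$\mathbb P(\text{the output has }u_k\in B_k\text{ for some }k)\le p\sum_{k\in K}\mathbb EN_k.\tag{4.3}$$

Take $K=\{k\}$. For an exact sampler, the left side equals
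$$\frac{pe^{V_{T-k}}}{1-p+pe^{V_{T-k}}}.$$
Letting $p\to0$ gives $\mathbb EN_k\ge e^{V_{T-k}}$. Summing over $k$ proves the first claim.

Now take $K=\{1,\dots,h\}$, with $h=\lceil T/2\rceil$ and $p=1/(he^{V_{T-h}})$. A path that meets an arc has at least $e^{V_{T-h}}$ times the weight of a path that meets none. Since $1-(1-p)^h\ge hp(1-p)^h$, the paths that meet an arc have $\pi$-probability at least $1/2$. The left side of (4.3) is then at least $1/4$, which proves the second claim. ∎

### 4.4. Optimal complexity

**Theorem 4.5.** Under Hypothesis 1, the optimal cost has the following properties.

**(a)** For every profile and every $T$,
$$Te^{V_T/2}\le\mathcal C(T)\le CTe^{CV_T}.$$
In particular, $\mathcal C(T)=O(T)$ if and only if $\sum_rv_r<\infty$. It is polynomially bounded if and only if $V_T=O(\log T)$.

**(b)** If $rv_r\to0$ or $rv_r\to\infty$, then for each $\eta>0$ there is $K=K(v,\eta)$ such that
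$$K^{-1}Te^{(1-\eta)V_T}\le\mathcal C(T)\le KTe^{(1+\eta)V_T}.$$

**(c)** If $v_r=O\big(r^{-1}(\log r)^{-\beta}\big)$ for some $\beta>2/3$, then there is $K=K(v)$ such that
$$K^{-1}Te^{V_T}\le\mathcal C(T)\le KTe^{V_T}.$$

*Proof.* *Lower bounds.* We use Proposition 4.4. Since $v$ is nonincreasing, $V_n\ge(n+1)V_T/(T+1)$ for $n\le T$. Jensen's inequality then gives the bound in (a).

If $rv_r$ is bounded, so is $V_T-V_{\lfloor T/2\rfloor}$, and the lower bound has order $Te^{V_T}$. If $rv_r\to\infty$, then $\log T=o(V_T)$. In that case the term $e^{V_{T-1}}$ and Corollary 4.2 give both sides of (b).

*Upper bound in (a).* Set $v_r=0$ for $r>T$, and let $\delta=10^{-4}$. Write $L_j=V_{2^j}$ and $L_{-1}=V_0$. Call $j\ge0$ *good* if $j\ge7$ and
$$L_j-L_{j-l}\le\delta\, l\log2\qquad(1\le l\le j+1),$$
and *bad* otherwise.

For good $j$ and $m=2^j$, we have $V_m-V_i\le\delta\log(2m/(i+1))$ for all $0\le i<m$. Lemma 6.1, with $w=m/128$, shows that $m$ is $1/100$-regular.

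Each bad $j\ge7$ is the right end of an interval $(j-l,j]$ over which $L$ increases by more than $\delta l\log2$. Since $L$ is eventually constant, there are finitely many bad indices. Choosing greedily from the right, we cover those with $j\ge7$ by disjoint intervals of this kind. The number of bad indices is therefore at most $7+V_T/(\delta\log2)$.

Let $j_0$ be the first good index, and $j_*$ the first good index with $2^{j_*}\ge T$. Both $2^{j_0}$ and $2^{j_*}/T$ are at most $e^{C(1+V_T)}$. Put
$$f_j=2^{-j}\mathcal C(2^j)+1+V_T .$$
Corollary 4.2 gives $f_{j_0}\le e^{C(1+V_T)}$.

From a good index $j<j_*$, perform the following round. Let $j'$ be the largest good index in $[j,j_*]$ with $L_{j'}-L_j\le1/4$. Proposition 3.2 gives $f_{j'}\le Cf_j$. If $j'<j_*$, let $j''$ be the next good index. Proposition 4.3 gives
$$f_{j''}\le e^{C(j''-j'+L_{j''}-L_{j'})}f_{j'},$$
and we continue from $j''$.

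Every round except possibly the last increases $L$ by more than $1/4$, so there are at most $4V_T+1$ rounds. The sum of the differences $j''-j'$ is at most the number of rounds plus the number of bad indices. Hence $f_{j_*}\le e^{C(1+V_T)}$. Since $\mathcal C(T)\le2^{j_*}f_{j_*}$, this proves (a).

*Upper bounds in (b) and (c).* Suppose that $m_0<\dots<m_q\le m_{q+1}=T$. For $l\le q$, suppose that $m_l$ is $\varepsilon_l$-regular with $\varepsilon_l\le1/100$, and that $\theta_l=V_{m_{l+1}}-V_{m_l}\le1/4$. Divide the inequality of Proposition 3.2 by $e^{V_n}$ and iterate. This gives
$$\frac{\mathcal C(T)}{Te^{V_T}}\le C\exp\Big(C\sum_{l<q}\Big(\theta_l^2+\varepsilon_l+\frac{m_l}{m_{l+1}}\Big)\Big)\Big(\mathcal C(m_0)+\sum_{l\le q}(1+V_{m_l})e^{-V_{m_l}}\Big).\tag{4.4}$$
In both constructions below, $m_0$ does not depend on $T$, and we may assume $T\ge m_0$. We end the sequence with $T$ when its next term would exceed $T$ or does not exist.

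Assume that $rv_r\to0$, and fix $\eta\le1/10$. By Lemma 6.1, every large $m$ is $\eta^2$-regular. Take $m_0$ large, and let $m_{l+1}$ be the least $n$ with $V_n-V_{m_l}\ge\eta$.

Then $\theta_l\le2\eta$. For $l<q$ we also have $m_l/m_{l+1}\le\eta^2$, because
$$\eta\le V_{m_{l+1}}-V_{m_l}\le\Big(\sup_{r>m_0}rv_r\Big)\log\frac{m_{l+1}}{m_l}.$$
Since $q\le V_T/\eta$, the exponent in (4.4) is at most $C\eta V_T$. The last sum is bounded because $V_{m_l}\ge l\eta$. As $\eta$ is arbitrary, (b) follows.

For (c), we may assume $\beta<1$. Fix $\beta'\in(2/3,\beta)$. Apply Lemma 6.1 with $i_0=\lceil\sqrt m\,\rceil$, with $\delta$ a suitable constant times $(\log m)^{-\beta}$, and with $w=\lceil\delta m\rceil$. Since $e^{V_m}=m^{o(1)}$, we obtain $\Gamma(m,w)\le1+O(\delta\log(1/\delta))$. Every large $m$ is therefore $(\log m)^{-\beta'}$-regular.

On the grid $n_j=\lceil e^{j^{3/2}}\rceil$, the three sequences
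$$(\log n_j)^{-\beta'},\qquad n_j/n_{j+1},\qquad (V_{n_{j+1}}-V_{n_j})^2=O(j^{1-3\beta})$$
are summable. Take $m_0=n_h$ with $h$ large. Let $m_{l+1}$ be the first grid point at which $V$ exceeds $V_{m_l}$ by at least $(l+h)^{-2/3}$.

Then $\theta_l$ is at most $(l+h)^{-2/3}$ plus one grid increment of $V$, and distinct values of $l$ use distinct increments. The exponent in (4.4) is thus bounded. The last sum is also bounded, since $V_{m_l}\ge\sum_{i<l}(i+h)^{-2/3}$. This proves (c). ∎

**Remark 4.6.** In case (c), and whenever $\sum v_r<\infty$, Proposition 4.4 shows that allowing a total variation error of $1/4$ saves at most a constant factor. For $v_r\sim c/r$, our bounds place the exponent of $T$ between $1+c$ and $\min(1+Cc,\,7+c)$. We do not determine it.

## 5. Examples

### 5.1. Filters in any dimension

Let the $U_k$ take values in the unit ball of a separable normed space, with arbitrary laws. Consider the signal
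$$X_k=\sum_{j<k}A_jU_{k-j},$$
where the $A_j$ are linear operators with $b_r=\sum_{j\ge r}\|A_j\|<\infty$. Suppose that the likelihoods $g_k$ have logarithms that are $L$-Lipschitz on the ball of radius $b_0$. Up to normalisation, take $G_k=g_k(X_k)$ and
$$G_k^{[r]}=e^{Lb_r}\,g_k\Big(\sum_{j<r}A_ju_{k-j}\Big)\qquad(r<k).$$
The Lipschitz bound gives Hypothesis 1 with $v_r=2Lb_r$. The smoothing law can therefore be sampled exactly at expected cost at most
$$CT\exp\Big(CL\sum_{j\ge0}(j+1)\|A_j\|\Big).$$

For the recursion $X_k=AX_{k-1}+U_k$ of [ACDR16], with $\|A\|\le\alpha<1$, this is at most $CTe^{CL/(1-\alpha)^2}$. The dimension does not appear. The operator $A$ need not be invertible, and the noise need not have a density.

For Laplace or Student observation noise, $L$ does not depend on the observations, so the cost is $O(T)$ for every data set. For observations generated with additive Gaussian noise in $\mathbb R^d$, one can take $L=O(\sqrt{\log T})$ almost surely. The constant in Theorem 4.5(a) is absolute, so the expected cost given the observations is $Te^{O(\sqrt{\log T})}$.

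### 5.2. Spin chains with long-range interaction

Consider the weight $\exp\sum_{i\le k}\Phi_{ik}(u_i,u_k)$, where $-J_{k-i}\le\Phi_{ik}\le0$ and $\sum_jJ_j<\infty$. Let $G_k$ contain the terms with right endpoint $k$. Let $G_k^{[r]}$ keep only those with $k-i<r$. Hypothesis 1 holds with $v_r=\sum_{j\ge r}J_j$.

If $\sum_jjJ_j<\infty$, an exact sample takes $O(T)$ draws and evaluations on average, at every temperature and for every spin space. If $J_j=O(j^{-2})$, the cost is still polynomial.

## 6. Appendix

### 6.1. Proof of Lemma 4.1

Put $B=\lceil2eM^2F/p\rceil$, and first fix rates $\lambda_1,\dots,\lambda_M\in[1,1/p]$. Consider a tree in which each vertex of generation $j-1$ has a Poisson$(\lambda_j)$ number of children. Each child carries an independent copy of $\zeta_j$. The tree is generated only as needed. One attempt has three steps.

1. Explore the tree, keeping a vertex of generation $j$ if its ancestral labels satisfy $A(0,j)$. Let $N$ be the number kept in generation $M$.
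2. Draw an index uniformly from $\{1,\dots,B\}$, and reject if it exceeds $N$. Otherwise select the kept vertex of generation $M$ with this index. Its ancestral line is the *spine*.
3. For each spine vertex of generation $i<M$, explore its descendants through its children off the spine, using $A(i,j)$ in place of $A(0,j)$. Let $K$ be the total number of vertices examined. Reject as soon as $K$ reaches $B$. Otherwise output the labels of the spine.

*Exactness.* By the inclusion property, $N\le K+1$ for every possible spine. Any spine with $K<B$ is therefore selected with probability exactly $1/B$.

For a Poisson process $\Pi$ with finite intensity $\mu$ and a measurable $f\ge0$, the Mecke equation [LP17, Theorem 4.1] states that
$$\mathbb E\sum_{x\in\Pi}f(x,\Pi-\delta_x)=\int\mathbb Ef(x,\Pi)\,\mu(dx).$$
Apply it in each generation. The count $K$ does not involve the labels of the spine, so
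$$\mathbb P(\text{accept},\ \text{output}\in\cdot\,)=\frac{\lambda_1\cdots\lambda_M}{B}\;\mathbb P(K^*<B)\;\mathbb P\big(\zeta\in\cdot\,,\,A(0,M)\big).\tag{6.1}$$
Here $K^*$ is the count in step 3 for independent trees rooted at generations $0,\dots,M-1$. Repeating attempts until acceptance thus gives an exact sample, whatever the rates.

*Cost for fixed rates.* Call the rates *calibrated* if
$$\big|\log\big(\lambda_jz(0,j)/z(0,j-1)\big)\big|\le1/M\qquad\text{for all }j.$$
In that case
$$e^{-1}\le\lambda_1\cdots\lambda_j\,z(0,j)\le e,\qquad\lambda_{i+1}\cdots\lambda_j\,z(i,j)\le eF .$$
Hence $\mathbb EK^*\le eM^2F/p\le B/2$. By (6.1), an attempt is accepted with probability at least $1/(2eB)$.

Step 1 examines at most $eM/p$ vertices on average. Step 3 examines at most $B$ vertices, and it is reached with probability at most $\mathbb EN/B\le e/B$. A sample therefore costs at most $CFM^3/p^2$ on average.

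For arbitrary rates in $[1,1/p]$, an attempt examines at most $(M+1)p^{-M}$ vertices on average. It is accepted with probability at least $B^{-1}p^Me^{-M/p}$, since $\mathbb P(K^*=0)\ge e^{-M/p}$. A sample then costs at most $Be^{CM/p}$ on average.

*Choice of the rates.* Suppose that $\lambda_1,\dots,\lambda_{j-1}$ have been chosen. Use the procedure above, with horizon $j-1$, to draw $L$ independent samples given $A(0,j-1)$. Append a fresh $\zeta_j$ to each. Let $\hat r_j$ be the proportion satisfying $A(0,j)$, and set $\lambda_j=1/\max(p,\hat r_j)$.

Whatever the earlier rates, the trials are Bernoulli with parameter $z(0,j)/z(0,j-1)\ge p$. An error of at most $p/(2M)$ in every $\hat r_j$ gives calibrated rates. By Hoeffding's inequality, calibration fails with probability at most $2Me^{-Lp^2/(2M^2)}$.

Take $L=\lceil C'(M/p)^3\rceil$, with $C'$ a large absolute constant. The failure probability then cancels the factor $e^{CM/p}$. Each of the at most $ML+1$ samples has mean cost at most $CFM^3/p^2$, and the total is at most $CF(M/p)^7$. ∎

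### 6.2. A technical lemma

**Lemma 6.1.** Let $0\le\delta\le1/4$, and suppose that $V_m-V_i\le\delta\log(2m/(i+1))$ for $i_0\le i<m$. Then, for $1\le w\le m$,
$$\Gamma(m,w)\le\frac{(2m/w)^{2\delta}}{1-2\delta}+\frac{i_0\,e^{2V_m}}{w}.$$
The assumption holds if $i_0\ge1$ and $rv_r\le\delta$ for all $r>i_0$. In that case $e^{2V_m}\le e^{2V_{i_0}}m^{2\delta}$.

*Proof.* The terms with $i<i_0$ give the second summand. For the others, use
$$\sum_{i<w}(i+1)^{-2\delta}\le\frac{w^{1-2\delta}}{1-2\delta}.$$
The last two assertions follow from $\sum_{i<r\le m}1/r\le\log(m/i)\le\log(2m/(i+1))$ for $1\le i\le m$. ∎
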